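# A SHORT PROOF OF THE LIMIT THEOREM FOR RANK NEAREST NEIGHBOR RULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das Gupta and Lin found the limiting probability that their $M$-stage rank nearest neighbor rule assigns a point to the first of two populations on the line. Their theorem assumes that the two training samples grow proportionally and that both densities are continuous and positive at the point. We derive it from one integral formula and Fatou's lemma, treating all stages at once. A short supplement shows that for arbitrary densities the limit holds at almost every point, under either population, and uniformly in $M$.

**Key words.** Classification, ranks, nearest neighbors, multi-stage rule, Fatou's lemma.

**AMS classification.** 62H30, 62G30.

## 1. Introduction.

The nearest neighbor rule of Fix and Hodges [7] assigns an observation $Z$ to one of two populations $\pi_1,\pi_2$ according to the origin of the closest training observation. Cover and Hart [3] analyzed it for training data drawn from a mixture. Das Gupta and Lin [5], developing a suggestion of Anderson [1], proposed a version for real observations that uses only ranks. A later multi-stage generalization is due to Bagui and Pal [2].

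Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be training samples from $\pi_1$ and $\pi_2$. Number the pooled observations outward from $Z$:
$$\cdots<U_2<U_1<Z<V_1<V_2<\cdots .$$
The *$M$-stage rank nearest neighbor (RNN) rule* examines $(U_1,V_1),\dots,(U_M,V_M)$ in turn. A pair whose members come from different populations is a *tie*. The rule stops at the first pair that is not a tie and chooses the population of that pair. After $M$ ties it tosses a fair coin. If it reaches a pair with only one member, that member decides. If it runs out of observations altogether, we let it toss the coin.

The main result of [5] is Theorem 3.1 there. It gives the limiting probability of choosing $\pi_1$ given $Z=z$, and thereby the limiting probabilities of misclassification (PMC). The proof shows that the neighbors exist (Lemma 2.1 of [5]) and converge to $Z$ (Lemma 2.2), and then settles the one-stage case (Theorem 2.1). It passes from stage to stage by means of the conditional law of the observations left after each tie (Lemmas 3.1 and 3.2, whose proofs are omitted there for length).

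The proof below needs none of these steps. Fatou's lemma gives an asymptotic lower bound for the probability of each pattern of classes among the $2M$ neighbors. These lower bounds add up to one, so they must be the limits. This is carried out in Section 2, and the theorem is read off in Section 3. Section 4, which is not needed for the theorem of [5], removes the continuity assumption and proves uniformity in $M$. The sources of the ingredients are given in Note 1.

Throughout, $\pi_i$ has c.d.f. $F_i$ and Lebesgue density $f_i$, and all observations, including $Z$, are independent. Conditioning on $Z=z$ therefore amounts to putting the number $z$ in place of $Z$. Write $N=n_1+n_2$ and $n=\min(n_1,n_2)$. Limits are taken along a sequence of sample sizes with
$$n\to\infty,\qquad n_i/N\to p_i\in(0,1),\quad i=1,2. \tag{1.1}$$

## 2. Asymptotic distribution of the classes of the neighbors.

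Fix $M\ge1$ and a point $z$ with $f_1(z)+f_2(z)>0$. Put
$$\lambda_i=p_if_i(z),\qquad \lambda=\lambda_1+\lambda_2,\qquad q_i=\lambda_i/\lambda . \tag{2.1}$$
For $w\in\{1,2\}^{2M}$, let $E_w$ be the event that the neighbors $U_1,\dots,U_M,V_1,\dots,V_M$ of $z$ all exist and come from $\pi_{w_1},\dots,\pi_{w_{2M}}$, respectively.

**Lemma 2.1.** *If $f_1$ and $f_2$ are continuous at $z$, then for every $w$*
$$P(E_w)\to q(w):=\prod_{j=1}^{2M}q_{w_j}. \tag{2.2}$$

**Proof.** Describe the possible positions of the $2M$ neighbors by their successive gaps $s\in(0,\infty)^{2M}$, measured in units of $1/N$:
$$t_j=z-\frac{s_1+\dots+s_j}{N},\qquad t_{M+j}=z+\frac{s_{M+1}+\dots+s_{M+j}}{N},\qquad 1\le j\le M .$$
Then $dt=N^{-2M}ds$. Let $\Delta_i=F_i(t_{2M})-F_i(t_M)$, and let $k_i$ be the number of entries of $w$ equal to $i$.

For $E_w$ to occur, the observations that serve as the neighbors can be selected in $(n_1)_{k_1}(n_2)_{k_2}$ ways, where $(a)_k=a(a-1)\cdots(a-k+1)$. All other observations must avoid $[t_M,t_{2M}]$. Hence, for $n>2M$,
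$$P(E_w)=\int_{(0,\infty)^{2M}}\frac{(n_1)_{k_1}(n_2)_{k_2}}{N^{2M}}\;\prod_{j=1}^{2M}f_{w_j}(t_j)\;\prod_{i=1}^{2}(1-\Delta_i)^{n_i-k_i}\;ds . \tag{2.3}$$

For fixed $s$, continuity at $z$ gives
$$f_i(t_j)\to f_i(z),\qquad N\Delta_i\to f_i(z)\,(s_1+\dots+s_{2M}). \tag{2.4}$$
The three factors in (2.3) therefore tend to $\prod_jp_{w_j}$, $\prod_jf_{w_j}(z)$ and $e^{-\lambda(s_1+\dots+s_{2M})}$. The product of these limits is $\prod_j\lambda_{w_j}e^{-\lambda s_j}$, which has integral $q(w)$. By Fatou's lemma,
$$\liminf P(E_w)\ge q(w)\quad\text{for every }w. \tag{2.5}$$
The events $E_w$ are disjoint, and $\sum_wq(w)=(q_1+q_2)^{2M}=1$. So (2.5) also gives
$$\limsup P(E_w)\le1-\sum_{w'\ne w}q(w')=q(w). \qquad\blacksquare$$

## 3. Limiting PMC's of the multi-stage RNN rule.

Write $\pi^{(M)}(z;n_1,n_2)$ for the probability that the $M$-stage rule chooses $\pi_1$ when $Z=z$. As in [5], put
$$\eta_1=q_1^2=\frac{p_1^2f_1^2(z)}{\{p_1f_1(z)+p_2f_2(z)\}^2},\qquad \eta_0=2q_1q_2=\frac{2p_1p_2f_1(z)f_2(z)}{\{p_1f_1(z)+p_2f_2(z)\}^2}. \tag{3.1}$$

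**Theorem 3.1** (Das Gupta and Lin). *Assume (1.1). Let $f_1$ and $f_2$ be continuous at $z$, with $f_1(z)+f_2(z)>0$. Then for every $M\ge1$*
$$\pi^{(M)}(z;n_1,n_2)\to\pi^{(M)}(z):=\eta_1\sum_{i=0}^{M-1}\eta_0^i+\tfrac12\eta_0^M . \tag{3.2}$$

**Proof.** On $E_w$ the rule chooses $\pi_1$ with a probability $\varphi(w)\in\{0,\frac12,1\}$ that depends only on $w$. By Lemma 2.1, $P(\bigcup_wE_w)\to1$, and so
$$\pi^{(M)}(z;n_1,n_2)\to\sum_w\varphi(w)\,q(w).$$
This sum is the probability of choosing $\pi_1$ when the $2M$ classes are independent, each with law $(q_1,q_2)$. The $M$ pairs are then independent. Each is a tie with probability $\eta_0$ and comes wholly from $\pi_1$ with probability $\eta_1$. Thus $\pi_1$ is chosen after exactly $i<M$ ties with probability $\eta_0^i\eta_1$, and by the final coin with probability $\frac12\eta_0^M$. $\blacksquare$

This contains Theorem 3.1 of [5], which is stated for almost all continuity points with $f_1(z)f_2(z)>0$. The case $M=1$ contains Theorem 2.1 of [5].

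If $f_1$ and $f_2$ are continuous almost everywhere, bounded convergence turns (3.2) into the limiting PMC's found in [5]:
$$
\begin{aligned}
P(\text{choose }\pi_2\mid Z\sim f_1)&\to\alpha_1^{(M)}=\int[1-\pi^{(M)}(z)]\,f_1(z)\,dz,\\
P(\text{choose }\pi_1\mid Z\sim f_2)&\to\alpha_2^{(M)}=\int\pi^{(M)}(z)\,f_2(z)\,dz .
\end{aligned}\tag{3.3}
$$
The integrals extend over the set where $f_1+f_2>0$.

## 4. Limiting PMC's for arbitrary densities and any number of stages.

Call $z$ a *Lebesgue point* of $f$ if
$$\frac1h\int_{-h}^{h}|f(z+x)-f(z)|\,dx\to0\quad\text{as }h\downarrow0. \tag{4.1}$$
Every point of continuity is a Lebesgue point. Lebesgue's differentiation theorem states that, for integrable $f$, almost every real number is one.

**Lemma 4.1.** *Let $z$ be a Lebesgue point of both $f_1$ and $f_2$, with $f_1(z)+f_2(z)>0$. Then (2.2) and (3.2) hold for every $M$.*

**Proof.** Continuity was used only in (2.4), on the way to (2.5). The second limit in (2.4) follows directly from (4.1). In place of the first, integrate over $s_j$ before the other variables to get, for every integer $K\geq 1$,
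$$\int_{(0,K)^{2M}}|f_i(t_j)-f_i(z)|\,ds\le K^{2M-1}N\int_{-MK/N}^{MK/N}|f_i(z+x)-f_i(z)|\,dx\to0 .$$
Take a subsequence along which $P(E_w)$ tends to its lower limit. By this $L^1$ convergence and a diagonal choice over $K$, it has a further subsequence along which $f_i(t_j)\to f_i(z)$ for all $i,j$ and almost every $s$. Fatou's lemma along that subsequence gives (2.5). The remainder of the proofs of Lemma 2.1 and Theorem 3.1 is unchanged. $\blacksquare$

**Theorem 4.1.** *Assume (1.1), and let $f_1,f_2$ be arbitrary densities. At every point $z$ as in Lemma 4.1, and hence for almost every $z$ under $f_1$ or $f_2$,*
$$\sup_{M\ge1}\big|\pi^{(M)}(z;n_1,n_2)-\pi^{(M)}(z)\big|\to0 . \tag{4.2}$$
*Moreover, (3.3) holds uniformly in $M$.*

**Proof.** Fix $m$, and let $D$ be the event that the first $m$ pairs exist and are not all ties. By Lemma 4.1,
$$P(D^c)\to\eta_0^m\le2^{-m}.$$
On $D$, all rules with $M\ge m$ stages make the same decision. Therefore
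$$\big|\pi^{(M)}(z;n_1,n_2)-\pi^{(m)}(z;n_1,n_2)\big|\le P(D^c),\qquad M\ge m,$$
and in the limit $|\pi^{(M)}(z)-\pi^{(m)}(z)|\le2^{-m}$. Since (3.2) holds for each of $M=1,\dots,m$, the upper limit of the supremum in (4.2) is at most $2\cdot2^{-m}$. Letting $m\to\infty$ proves (4.2). Integrating that supremum against $f_1$ and $f_2$, with bounded convergence, proves the last assertion. $\blacksquare$

**Note 1.** The ingredients of the proof are classical.

- For $M=1$, the integrands in (2.3) are rescaled forms of expressions (2.16)–(2.18) of [5], the last of which combines the two tied patterns. There they enter through ratios, as conditional probabilities given the positions of the neighbors. This is why those positions have to be controlled separately.
- Related limits for neighbors in two pooled samples occur in the work of Schilling [11] and Henze [8] on two-sample tests. Lebesgue points are used in that setting by Henze and Penrose [9].
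- The exponential limit of the gaps on both sides of a fixed point is known for one sample. See Dabrowski, Ivanoff and Kulik [4, Section 4.1] and Firmin [6, Theorem 5.2].
- The use of total mass in place of a dominating function is the idea of Scheffé's theorem [10].

The contribution here is to apply this last idea to the whole pattern of classes. That makes the four lemmas of [5] and its separate one-stage theorem unnecessary.

**Note 2.** Two other standard methods lead toward Lemma 2.1, but each needs more. In the mixture model of [3], the classes are independent given the positions. This fails when $n_1$ and $n_2$ are fixed, so one would need a comparison of the two sampling schemes as well as the convergence of the neighbors. Alternatively, one could start from a Poisson limit theorem for each rescaled sample, as in [4], and add a continuous mapping argument and the superposition property of Poisson processes. Sections 2 and 3 use no such limit theorem, nor even the law of large numbers.

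**Note 3.** The comparison with earlier proofs refers to the technical report [5]. I have not been able to consult its later journal version or the text of [2].
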